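\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fbar}{\overline{\mathbb{F}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{List Decoding up to the Erasure Limit:\\ Tamo--Barg Codes with Few or Small Repair Sets\\ in Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that Tamo--Barg locally repairable codes (LRCs) of length $n$ can be list decoded in polynomial time from every error pattern that they can correct as an erasure pattern with any $\varepsilon n$ further erasures to spare. Such patterns can be much larger than the minimum distance. The result holds for fixed $\varepsilon>0$ and all evaluation sets, provided that the size or the number of the repair sets is bounded and the field has polynomial size and characteristic $\Omega(n)$. Under the same conditions, these codes are shown to achieve, with polynomial-time unique decoding, the largest rate that their locality permits on the $q$-ary symmetric channel. The decoder also applies to a known family of maximally recoverable codes with bounded repair sets. It rests on an algorithmic analogue of Schmidt's subspace theorem for polynomial lattices.
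\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} storage systems use codes with \emph{locality} so that a failed server can be rebuilt from a few others. The price is a smaller minimum distance $d$ \cite{GHSY,KPLK}, and the best possible distance is attained by the Tamo--Barg subcodes of Reed--Solomon (RS) codes \cite{TB}. For erasures, the redundancy spent on locality is not lost. Locally repairable codes (LRCs) correct many patterns of more than $d$ erasures, and maximally recoverable codes \cite{BHH,GHJY,MPK} correct all patterns that the locality allows.

Holzbaur and Wachter-Zeh \cite{HW} asked how this redundancy can be used against \emph{errors}. For a constant number of repair sets, they list decoded beyond the Johnson radius, though still below $d$. With Puchinger \cite{HPW}, they passed $d$ for random errors in maximally recoverable codes that are interleaved to high order. Recently, Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} showed that RS codes of large characteristic can be list decoded up to capacity, see also \cite{Jer,HKS}. Applied to the RS code that contains a Tamo--Barg code, their algorithm corrects $d-\varepsilon n$ errors. It can also be applied to long local codes. Neither use helps when the errors are spread evenly and their density exceeds both the global and the local relative distance, although as erasures they may be easy to correct.

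In this paper, we remove this difference between errors and erasures up to a fixed slack $\varepsilon n$. Consider any Tamo--Barg code for which the size or the number of the repair sets is bounded, over a field of size $n^{O(1)}$ and characteristic $\Omega(n)$, such as a prime field. We give a deterministic polynomial-time list decoder that finds the transmitted codeword whenever the error positions, together with any $\varepsilon n$ more, form a correctable erasure pattern (Corollary~\ref{cor:tb}). We deduce that these codes achieve the capacity of the $q$-ary symmetric channel under the locality constraint (Theorem~\ref{thm:cap}). For a bounded number of repair sets and a rate $R$ below the local rate, this means that any fraction of random errors below $1-R$ is corrected, which is the Shannon limit for codes without locality. For long codes with the proportions of the example in \cite{HW}, that fraction is $0.746$, whereas $d/n\approx 0.540$. For bounded repair sets we also obtain explicit codes that list decode, up to the slack, every pattern that \emph{any} code with the same parameters corrects as erasures (Corollary~\ref{cor:mr}). The exponents in the running times are very large, and we make no claim of practicality.

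These results follow from a decoder for a general class of codes (Theorem~\ref{thm:main}), of which RS codes are the simplest members. Its interpolation step is a vector version of the hidden-derivative method of \cite{BCPZZ}, and differential equations are solved as by Kopparty \cite{Kop}. An interpolation method for polynomial vectors is also developed in \cite{YZ}, for the purpose of list decoding particular RS codes. The new difficulty is that a message now consists of several polynomials, and one differential equation in several unknowns can have exponentially many solutions. We therefore make the equation vanish on an entire hyperplane attached to the message, and show that there are few such hyperplanes. The passage to hyperplanes through exterior powers is taken from Schmidt's proof of his subspace theorem \cite{Sch}, with the Popov form in the role of Davenport's lemma. Differential polynomials were used for Diophantine approximation in function fields by Osgood \cite{Osg}. What decoding requires, and Theorem~\ref{thm:sub} provides, is one computable list of polynomially many subspaces that serves all of the exponentially many error patterns.

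\section{Preliminaries}

\subsection{Notations and Definitions}

Throughout, $\F=\F_q$ has characteristic $p$ and algebraic closure $\Fbar$, and $K=\F(y)$. Vectors are rows, $[n]=\{1,\dots,n\}$, and $\code_A$ is the restriction of a code $\code$ to the positions in $A$. Codes are linear unless stated otherwise. Implied constants depend only on the parameters that a statement calls fixed.

The Hasse derivatives $u^{[t]}$ of a rational function $u$ are given by $u(y+T)=\sum_{t\geq0}u^{[t]}(y)T^t$. If $Q$ is a polynomial in $y$ and variables $U_{i,t}$, and $u=(u_1,\dots,u_N)$, then $Q[u]$ is the result of substituting $u_i^{[t]}$ for $U_{i,t}$.

\begin{definition}[Robust set]
A set $A\subseteq[n]$ is \emph{$\varepsilon$-robust} for a code of length $n$ if every nonzero codeword has at least $\varepsilon n$ nonzero entries in $A$.
\end{definition}

Equivalently, the code corrects the erasure of $[n]\setminus A$ together with any set of fewer than $\varepsilon n$ other positions. The \emph{agreement set} of a codeword $c$ and a word $w$ is $\{i:c_i=w_i\}$.

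\subsection{Locally Repairable Codes}

Let $[n]$ be partitioned into $\mu$ \emph{repair sets} $H_1,\dots,H_\mu$ of size $n_l=r+\rho-1$. A code has \emph{$(r,\rho)$ locality} if each $\code_{H_j}$ has distance at least $\rho$. As in \cite{HW}, we take the dimension to be $k=sr$ with an integer $1\leq s\leq\mu$. Any $r$ positions of a repair set determine the others. Hence, even for a nonlinear code,
\begin{equation}\label{eq:rk}
|\code_A|\leq q^{\rk(A)},\qquad\text{where}\quad \rk(A)=\sum_{j=1}^{\mu}\min\{|A\cap H_j|,r\}.
\end{equation}
The code is \emph{maximally recoverable} if every set $A$ with $\rk(A)\geq k$ determines the codeword.

\subsection{Polynomial Lattices}

A \emph{lattice} is an $\F[y]$-submodule of $\F[y]^N$. For a \emph{shift} $\sigma\in\mathbb{Z}^N$, let $\deg_\sigma u=\max_i(\deg u_i+\sigma_i)$. The \emph{leading vector} of $u\neq0$ has as its $i$-th entry the coefficient of $y^{\deg_\sigma u-\sigma_i}$ in $u_i$. A basis is \emph{reduced} if its leading vectors are linearly independent. The following facts are standard \cite{Kai,BLV}.

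\begin{lemma}\label{lem:lat}
Let $\Lambda\subseteq\F[y]^N$ be a lattice of rank $e$ and let $\sigma$ be a shift.
\begin{enumerate}
\item $\Lambda$ has a reduced basis $b_1,\dots,b_e$. For any such basis, $\deg_\sigma\sum_i z_ib_i=\max_i(\deg z_i+\deg_\sigma b_i)$ for all $z_i\in\F[y]$. The sorted degrees $\xi_1\leq\dots\leq\xi_e$ of the $b_i$ depend only on $\Lambda$ and $\sigma$. We write $\xi(\Lambda)$ for their sum.
\item If a lattice $\Lambda'\supseteq\Lambda$ has the same rank, then $\xi(\Lambda)-\xi(\Lambda')=\dim_\F\Lambda'/\Lambda$.
\item (Popov form) If $e=N$, there is a matrix $B$ whose rows form a reduced basis such that, with $\delta_i=\deg B_{ii}\geq0$, row $i$ has shifted degree $\delta_i+\sigma_i$ and all off-diagonal entries of column $i$ have degree less than $\delta_i$. Moreover, $\sum_i\delta_i=\deg\det B=\dim_\F\F[y]^N/\Lambda$.
\end{enumerate}
\end{lemma}

By the first part,
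\begin{equation}\label{eq:dim}
\dim_\F\{u\in\Lambda:\deg_\sigma u\leq0\}=\sum_{i=1}^e\max\{0,1-\xi_i\}\geq e-\xi(\Lambda).
\end{equation}

\begin{definition}[Gap space]
Let $\Lambda$ have rank $N$ and a reduced basis $b_1,\dots,b_N$ sorted by degree. If $1\leq e<N$ and $\xi_{e+1}-\xi_e\geq\omega>0$, the $K$-span of $b_1,\dots,b_e$ is a \emph{gap space of width $\omega$} of $\Lambda$.
\end{definition}

This space is spanned by all vectors of $\Lambda$ of degree at most $\xi_e$, so it does not depend on the basis.

\section{List Decoding Beyond the Minimum Distance}

\subsection{A Subspace Theorem}

Each guess of the error positions will define a lattice. We first treat such families of lattices in general.

\begin{definition}[System]
A \emph{condition of depth $h$} at $\beta\in\F$ is a pair $(M,a)$ with $M\in\mathrm{GL}_N(\F)$ and $a\in\{0,\dots,h\}^N$. A vector $u\in\Fbar[y]^N$ satisfies it if $(y-\beta)^{a_i}$ divides the $i$-th entry of $uM$ for every $i$. We put $|a|=\sum_ia_i$. A \emph{system of type $(N,h,\ell)$} consists of distinct points $\beta_1,\dots,\beta_m\in\F$ and, at each of them, between $1$ and $\ell$ conditions of depth $h$. If one condition $(M_j,a^{(j)})$ is chosen at each $\beta_j$, the vectors of $\F[y]^N$ that satisfy all chosen conditions form a \emph{lattice of the system}.
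\end{definition}

There are up to $\ell^m$ such lattices $\Lambda$. Each has rank $N$, and by the Chinese remainder theorem
\begin{equation}\label{eq:crt}
\dim_\F\F[y]^N/\Lambda=\sum_{j=1}^m|a^{(j)}|\leq Nhm .
\end{equation}
Requiring $u(\beta)$ to lie in a given subspace of $\F^N$ is a condition of depth $1$.

The next lemma uses the mechanism of \cite{BCPZZ,HKS}: monomials are weighted by the order of their derivatives, and the gain comes from a harmonic sum. We do the counting with generating functions.

\begin{lemma}[Interpolation]\label{lem:int}
Fix $N,h,\ell\geq1$ and $0<\gamma\leq1$. There is a constant $W$ such that, for every system of type $(N,h,\ell)$ on $m$ points, one can compute in polynomial time a nonzero $Q\in\F[y][U_{i,t}:i\in[N],\,0\leq t<W]$, of degree at most $W$ in the $U_{i,t}$ and $O(m)$ in $y$, with the following property. If $u\in\Fbar[y]^N$ satisfies a condition $(M_j,a^{(j)})$ of the system at each $\beta_j$, and $\deg u_i\leq\Delta_i$ for real numbers $\Delta_i\geq0$ with
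\begin{equation}\label{eq:over}
\sum_{i=1}^N\Delta_i\leq\sum_{j=1}^m|a^{(j)}|-\gamma m,
\end{equation}
then $Q[u]=0$.
\end{lemma}

\begin{IEEEproof}
Let $\theta=\gamma/(6Nh)$, let $v$ be a large integer with $\ln v\geq2/\theta$, and put $L=v\ln v$ and $x=\exp(-1/v)$. Give $U_{i,t}$ the weight $t+1$, for all $t\geq0$. Call a monomial \emph{short} if, for each $i$, its degree in $U_{i,0},U_{i,1},\dots$ is at most $(1+\theta)^2L$. Let $V(W)$ count the short monomials of weight at most $W$. For nonzero $a\in\{0,\dots,h\}^N$, let $P_a(W)$ count all monomials of weight at most $W$ in the variables $U_{i,t}$ with $t\geq a_i$, and put
\[
\tau_a=\lceil(|a|-\theta)L\rceil\leq NhL .
\]

\emph{Choice of $W$.} Let $\Phi=\prod_{t\geq1}(1-x^t)^{-1}$, and draw a monomial with probability $x^{\text{weight}}/\Phi^N$. Its exponents are independent and geometric. For each $i$, its degree in $U_{i,0},U_{i,1},\dots$ has mean
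\[
\sum_{t\geq1}\frac{1}{\exp(t/v)-1}\leq\sum_{t=1}^{v}\frac vt+v\int_1^\infty\frac{dz}{\exp(z)-1}\leq v(\ln v+2)\leq(1+\theta)L .
\]
By Markov's inequality and independence, the monomial is short with probability at least $(\theta/(1+\theta))^N\geq(\theta/2)^N$. Thus
\[
(1-x)\sum_{W\geq0}V(W)x^W\geq(\theta/2)^N\Phi^N .
\]
On the other hand, $x^{-\tau_a}\leq3v^{|a|-\theta}$, and $1-x^t\leq h/v$ for $t\leq h$. Therefore
\[
(1-x)\sum_{W\geq0}P_a(W+\tau_a)x^W\leq x^{-\tau_a}\,\Phi^N\prod_{i=1}^N\prod_{t=1}^{a_i}(1-x^t)\leq3h^{Nh}v^{-\theta}\Phi^N .
\]
Fix $v$ so large that $3(h+1)^Nh^{Nh}v^{-\theta}<(\theta/2)^N\theta/(\ell Nh)$. Comparing the two series shows that there is a $W$, depending only on $N,h,\ell,\gamma$, with
\begin{equation}\label{eq:W}
\sum_{a\neq0}P_a(W+\tau_a)<\frac{\theta}{\ell Nh}\,V(W).
\end{equation}

\emph{Construction of $Q$.} Let $Q$ be a combination of the short monomials of weight at most $W$, whose coefficients are polynomials in $y$ of degree at most $\theta Lm$. It has the required shape and more than $\theta LmV(W)$ unknown coefficients in $\F$.

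For a condition $(M,a)$ at $\beta$ with $a\neq0$, take indeterminates $Z_{i,t}$ of weight $t+1$, for $t\geq a_i$, and form the vector of power series
\begin{equation}\label{eq:arc}
u(\beta+T)=\Big(\sum_{t\geq a_1}Z_{1,t}T^t,\ \dots,\ \sum_{t\geq a_N}Z_{N,t}T^t\Big)M^{-1}.
\end{equation}
The coefficient of $T^z$ in $u_i^{[t]}(\beta+T)$ is a linear form in indeterminates of weight $t+1+z$. So the coefficient of $T^z$ in $Q[u](\beta+T)$ is a polynomial of weight at most $W+z$ in the $Z_{i,t}$. We require it to be the zero polynomial for every $z<\tau_a$. This imposes at most $\tau_aP_a(W+\tau_a)<\theta LV(W)/\ell$ homogeneous linear equations on $Q$, by \eqref{eq:W}. The system has at most $\ell m$ conditions, so a nonzero $Q$ satisfies the equations of all of them.

\emph{Vanishing.} Let $u$ be as in the statement. Its expansion at $\beta_j$ is a specialization of \eqref{eq:arc}, so $Q[u]$ vanishes there to order at least $(|a^{(j)}|-\theta)L$. This is also true, trivially, if $a^{(j)}=0$. By \eqref{eq:over}, $Q[u]$ has at least $L\sum_i\Delta_i+(\gamma-\theta)Lm$ zeros with multiplicity. The monomials are short and $\sum_i\Delta_i\leq Nhm$, so
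\[
\deg Q[u]\leq\theta Lm+(1+\theta)^2L\sum_i\Delta_i\leq L\sum_i\Delta_i+(1+3Nh)\theta Lm .
\]
Since $\gamma=6Nh\theta>(2+3Nh)\theta$, we obtain $Q[u]=0$.
\end{IEEEproof}

We also need Kopparty's solver \cite{Kop} for rational functions whose degree may exceed $p$. We include his argument with the necessary changes.

\begin{lemma}\label{lem:ode}
Fix integers $W,C\geq1$ and $\gamma>0$. Let $m$ be sufficiently large and $p\geq\gamma m$. Let $G\in\F[y][Y_0,\dots,Y_{W-1}]$ be nonzero, of degree at most $W$ in the $Y_t$ and at most $Cm$ in $y$. All $\varphi\in K$ with $G[\varphi]=0$ whose numerator and denominator have degree at most $Cm$ can be listed deterministically in time $q^{O(1)}$.
\end{lemma}

\begin{IEEEproof}
Let $\varphi$ be such a solution. Among $G$ and its iterated partial derivatives in the $Y_t$, choose a nonzero $G_1$ of least degree in the $Y_t$ with $G_1[\varphi]=0$. It involves some $Y_t$; let $Y_j$ be the last one. As $p>W$, the polynomial $G_2=\partial G_1/\partial Y_j$ is nonzero, and $G_2[\varphi]\neq0$ by minimality. The function $G_2[\varphi]$ is a polynomial of degree $O(m)$ divided by a power of the denominator of $\varphi$. Since $q^2\geq\gamma^2m^2$, there is a $\beta\in\F_{q^2}$ at which $\varphi$ has no pole and $G_2[\varphi](\beta)\neq0$.

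Write $\varphi(\beta+T)=\sum_t\varphi_tT^t$. The value $G_2[\varphi](\beta)$ depends only on $\varphi_0,\dots,\varphi_j$. For $t\geq1$, the coefficient of $T^t$ in $G_1[\varphi](\beta+T)=0$ is
\[
\binom{j+t}{j}\,G_2[\varphi](\beta)\,\varphi_{j+t}+\big(\text{a function of }\varphi_0,\dots,\varphi_{j+t-1}\big).
\]
So $\varphi_{j+t}$ is computed from the earlier coefficients by truncated power series arithmetic, unless $p$ divides $(t+1)\cdots(t+j)$. This happens for at most $W(2Cm/p+1)=O(1)$ values $t\leq2Cm$.

We try all choices of $G_1$, of $\beta$, and of the values in $\F_{q^2}$ of $\varphi_0,\dots,\varphi_j$ and of the exceptional coefficients. There are $q^{O(1)}$ choices, and one of them yields $\varphi$ modulo $T^{2Cm+1}$. This determines $\varphi$ by Pad\'e approximation. Candidates that are not solutions of the required form are discarded.
\end{IEEEproof}

\begin{theorem}[Subspace Theorem]\label{thm:sub}
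Fix $N,h,\ell\geq1$ and $0<\gamma\leq1$. Let $m$ be sufficiently large and $p\geq\gamma m$. Given a system of type $(N,h,\ell)$ on $m$ points, one can compute deterministically in time $q^{O(1)}$ a set $\cS$ of $q^{O(1)}$ subspaces of $K^N$ that contains $K^N$ and every gap space of width $\gamma m$ of every lattice of the system, for every shift. The subspaces are given by bases with entries of degree $O(m)$.
\end{theorem}

\begin{IEEEproof}
Assume $N\geq2$. The first three steps find the gap spaces of dimension $N-1$, and the fourth reduces the other dimensions to that case. Let $Q$ and $W$ be given by Lemma~\ref{lem:int} with $\gamma/2$ in place of $\gamma$.

\emph{Step 1: a basis of small degree.} Let $H$ be a gap space of dimension $N-1$ and width $\gamma m$ of a lattice $\Lambda$ of the system, for a shift $\sigma$. Let $b_1,\dots,b_N$ be the rows of the Popov form $B$. The degree of one row exceeds all others by at least $\gamma m$, and the other rows span $H$. To simplify notation, let that row be $b_N$. For $i<N$ we then have
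\[
\deg B_{ii'}\leq\delta_{i'}\quad(i'<N),\qquad \deg B_{iN}\leq\delta_i+\sigma_i-\sigma_N\leq\delta_N-\gamma m .
\]
If $\delta_N<\gamma m$, then $H=\{u:u_N=0\}$. We put the $N$ coordinate hyperplanes into $\cS$ and assume $\delta_N\geq\gamma m$.

\emph{Step 2: $Q$ vanishes on $H$.} Let $u=\sum_{i<N}z_ib_i$ with $z_i\in\Fbar[y]$ of degree less than $W$. This vector satisfies the conditions that define $\Lambda$, and it obeys the degree bounds $\Delta_i=\delta_i+W$ for $i<N$ and $\Delta_N=\delta_N-\gamma m+W$. By Lemma~\ref{lem:lat} and \eqref{eq:crt},
\[
\sum_i\Delta_i=\sum_j|a^{(j)}|-\gamma m+NW\leq\sum_j|a^{(j)}|-\gamma m/2
\]
for large $m$. Hence $Q[u]=0$.

Now let $u=\sum_{i<N}z_ib_i$ with arbitrary $z_i\in K$, and let $\beta\in\Fbar$ be a pole of no $z_i$. The value $Q[u](\beta)$ does not change when each $z_i$ is replaced by its Taylor polynomial of degree less than $W$ at $\beta$, so it is zero. There are infinitely many such $\beta$. Thus $Q[u]=0$ for all $u\in H$.

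\emph{Step 3: finding $H$.} The upper left $(N-1)\times(N-1)$ block of $B$ is nonsingular, because each of its diagonal entries has strictly the largest degree in its column. So for each $z\in\F[y]^{N-1}$ with entries of degree less than $W$ there is exactly one $\varphi_z\in K$ with $(z,\varphi_z)\in H$. By Cramer's rule, its numerator and denominator have degree at most $Nhm+W$. Let $Q_z$ be obtained from $Q$ by substituting $z_i^{[t]}$ for $U_{i,t}$ for all $i<N$. Then $Q_z[\varphi_z]=0$.

We claim that there are $K$-linearly independent vectors $z^{(1)},\dots,z^{(N-1)}$ of this kind for which all $Q_{z^{(i)}}$ are nonzero. View $Q$ as a polynomial in the $U_{N,t}$, and let $Q_0$ be one of its nonzero coefficients. The map from the coefficients of $z_i$ to $(z_i^{[t]})_{t<W}$ is linear and unitriangular over $\F[y]$. So $Q_0[z]$ is a nonzero polynomial over $\F[y]$ in the coefficients of $z$. Therefore
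\[
\det\big(z^{(1)},\dots,z^{(N-1)}\big)\prod_{i<N}Q_0[z^{(i)}]
\]
is a nonzero polynomial over $\F[y]$ in the coefficients of the $z^{(i)}$. Its degree is at most $N(W+1)<q$, so it is nonzero for some choice of these coefficients in $\F$. This proves the claim.

The algorithm lets each coordinate in turn play the role of the last one. It runs through all $q^{(N-1)W}$ vectors $z$, and whenever $Q_z\neq0$ it collects the vectors $(z,\varphi)$ for all solutions $\varphi$ given by Lemma~\ref{lem:ode}. It then puts into $\cS$ the span of every $N-1$ collected vectors. These are $q^{O(1)}$ subspaces, and $H$ is among them.

\emph{Step 4: other dimensions.} Let $S$ be a gap space of dimension $e$ and width $\gamma m$ of a lattice $\Lambda$ of the system. Now let $B$ be a reduced basis matrix with rows $b_1,\dots,b_N$ sorted by degree. For an $N\times N$ matrix $M$, let $M^\wedge$ be the matrix of its minors of order $N-e$, indexed by the sets $I\subseteq[N]$ of that size. For $a\in\mathbb{Z}^N$, put $a^\wedge_I=\sum_{i\in I}a_i$. Replacing each condition $(M,a)$ by $(M^\wedge,a^\wedge)$ gives a system of type $(\binom Ne,Nh,\ell)$. Let $\Lambda^\wedge$ be its lattice for the choices that define $\Lambda$.

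The rows of $B^\wedge$ are the vectors $b_I=\bigwedge_{i\in I}b_i$. They lie in $\Lambda^\wedge$, since $B^\wedge M^\wedge=(BM)^\wedge$. By the Sylvester--Franke identity,
\[
\deg\det B^\wedge=\binom{N-1}{e}\deg\det B=\sum_j\big|(a^{(j)})^\wedge\big|,
\]
so by \eqref{eq:crt} they form a basis of $\Lambda^\wedge$. Let $B_0$ be the invertible matrix of leading vectors of $B$. The entry $(I,J)$ of $B^\wedge$ has degree at most $\xi^\wedge_I-\sigma^\wedge_J$, and its coefficient in that degree is the entry $(I,J)$ of the invertible matrix $B_0^\wedge$. So the basis is reduced for the shift $\sigma^\wedge$, and $b_I$ has degree $\sum_{i\in I}\xi_i$.

This degree is largest for $I^*=\{e+1,\dots,N\}$, and is smaller by at least $\gamma m$ for every other $I$. Hence the span $H$ of the $b_I$ with $I\neq I^*$ is a hyperplane and a gap space of width $\gamma m$ of $\Lambda^\wedge$. Steps 1--3, applied to the new system, find it. Finally,
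\[
S=\Big\{u\in K^N:\ u\wedge z\in H\ \text{ for all }z\in\textstyle\bigwedge^{N-e-1}K^N\Big\}.
\]
Indeed, for $u=\sum_iz_ib_i$, the coefficient of $b_{I^*}$ in $u\wedge b_J$ is $\pm z_i$ if $J=I^*\setminus\{i\}$ with $i>e$, and is zero for all other $J$. So $S$ is computed from $H$ by linear algebra over $K$ in bounded dimension. We do this for every $e$ and every hyperplane found.
\end{IEEEproof}

The theorem will be used in the following form.

\begin{lemma}\label{lem:first}
In Theorem~\ref{thm:sub}, suppose that a lattice $\Lambda$ of the system contains a nonzero vector of shifted degree at most $0$. Then some $S\in\cS$ contains such a vector of $\Lambda$ and satisfies $\xi(\Lambda\cap S)\leq N^2\gamma m$.
\end{lemma}

\begin{IEEEproof}
Take a reduced basis sorted by degree. Let $e$ be the least index with $\xi_{e+1}-\xi_e\geq\gamma m$, or $e=N$ if there is none. The span $S$ of $b_1,\dots,b_e$ belongs to $\cS$, and these vectors are a reduced basis of $\Lambda\cap S$. We have $\xi_1\leq0$, and hence $\xi_i\leq(i-1)\gamma m$ for $i\leq e$.
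\end{IEEEproof}

\subsection{List Decoding Algorithm}

\begin{definition}[Module code]\label{def:mod}
Let $\beta_1,\dots,\beta_m\in\F$ be distinct, and let $[n]$ be partitioned into nonempty sets $I_1,\dots,I_m$ of size at most $\nu$. Let $\lambda_1,\dots,\lambda_n\in\F^\nu$, and let $k_1,\dots,k_\nu\geq0$ be integers. A \emph{message} is a vector $f\in\F[y]^\nu$ with $\deg f_t<k_t$ for all $t$. Its codeword is given by
\[
c_i=\langle\lambda_i,f(\beta_j)\rangle\qquad(j\in[m],\ i\in I_j).
\]
If this encoding is injective, its image is a \emph{module code of order $\nu$}.
\end{definition}

RS codes have order $1$. Since $k_t=0$ is allowed, a code of order $\nu$ also has every larger order. No genericity is assumed of the points $\beta_j$ or the vectors $\lambda_i$. Note that $n/\nu\leq m\leq n$.

A received word $w$ defines a system of type $(\nu+1,1,2^\nu)$ on vectors $(f_0,f)\in\F[y]\times\F[y]^\nu$. At $\beta_j$ it has, for each subset $I\subseteq I_j$, the condition
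\begin{equation}\label{eq:sys}
\langle\lambda_i,f(\beta_j)\rangle=w_if_0(\beta_j)\qquad\text{for all }i\in I .
\end{equation}

\begin{algorithm}
\KwData{A module code of order $\nu$, a word $w\in\F^n$, and $0<\varepsilon\leq1$}
\KwResult{A list containing every codeword whose agreement set with $w$ is $\varepsilon$-robust}
Put $N=\nu+1$ and $\gamma=\varepsilon/(2\nu N^2)$\;
Compute the set $\cS$ of Theorem~\ref{thm:sub} for the system \eqref{eq:sys}\;
\ForEach{$S\in\cS$}{
Solve the $\F$-linear equations for a message $f$ with $(1,f)\in S$\;
If there is exactly one solution, output its codeword\;
}
\caption{List Decoder for Module Codes}\label{alg}
\end{algorithm}

When $n$ is below a constant depending on $\nu$ and $\varepsilon$, Algorithm~\ref{alg} is understood to output all $q^{O(1)}$ codewords. We can now state the main result.

\begin{theorem}[List Decoding of Module Codes]\label{thm:main}
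Fix $\nu\geq1$ and $0<\varepsilon\leq1$. Let $\code$ be a module code of order $\nu$ and length $n$ over a field $\F_q$ of characteristic $p\geq\varepsilon n$. For every $w\in\F_q^n$, Algorithm~\ref{alg} runs in deterministic time $q^{O(1)}$ and outputs a list of $q^{O(1)}$ codewords that contains every codeword whose agreement set with $w$ is $\varepsilon$-robust.
\end{theorem}

\begin{IEEEproof}
We may assume that $n$, and hence $m$, is large. As $p\geq\gamma m$, Theorem~\ref{thm:sub} gives the bounds on the time and the list size.

Let $f$ be a message whose codeword has an $\varepsilon$-robust agreement set $A$. Let $\Lambda$ be the lattice obtained by choosing $I=A\cap I_j$ at each $\beta_j$. Use the shift $\sigma=(0,1-k_1,\dots,1-k_\nu)$. The vectors of degree at most $0$ are then the pairs of a constant and a message. The lattice $\Lambda$ contains $(1,f)$. If it contains another such pair $(f_0,f')$, the codeword of $f'-f_0f$ vanishes on $A$, so $f'=f_0f$. Thus the vectors of $\Lambda$ of degree at most $0$ are the $\F$-multiples of $(1,f)$. By Lemma~\ref{lem:first}, there is an $S\in\cS$ with
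\[
(1,f)\in S\qquad\text{and}\qquad\xi(\Lambda\cap S)\leq N^2\gamma m .
\]

It remains to show that $f$ is the only solution for this $S$. Suppose that it is not. Then $\Gamma=S\cap\F[y]^N$ contains $(0,f')$ for a nonzero message $f'$. Let $J^*$ be the set of all $j$ for which some vector of $\Gamma$ violates the condition chosen at $\beta_j$. Take $J\subseteq J^*$ with
\[
|J|=\min\{|J^*|,\ \lfloor N^2\gamma m\rfloor+1\},
\]
and let $\Gamma_J$ be the lattice of vectors of $\Gamma$ that satisfy the chosen conditions at all $\beta_j$ with $j\notin J$. We claim that $\Gamma_J$ contains $(0,f'')$ for a nonzero message $f''$.

If $J=J^*$, then $\Gamma_J=\Gamma$ and we take $f''=f'$. Otherwise $|J|>N^2\gamma m$. For each $j\in J$, take a vector of $\Gamma$ that violates the condition at $\beta_j$, and multiply it by $\prod_{j'\neq j}(y-\beta_{j'})$. The product violates that condition and no other. These $|J|$ products lie in $\Gamma_J$ and are $\F$-linearly independent modulo $\Lambda\cap S$. Both lattices have rank $\dim_KS\geq1$, so Lemma~\ref{lem:lat} gives
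\[
\xi(\Gamma_J)\leq\xi(\Lambda\cap S)-|J|<0 .
\]
By \eqref{eq:dim}, the vectors of $\Gamma_J$ of degree at most $0$ form a space of dimension at least $2$. Their first entries are constants, so a nonzero one among them has first entry $0$. This proves the claim.

The codeword of $f''$ is nonzero and vanishes on $A\cap I_j$ for every $j\notin J$. It therefore has at most $\nu|J|\leq\varepsilon n/2+\nu<\varepsilon n$ nonzero entries in $A$. This contradicts the robustness of $A$.
\end{IEEEproof}

Every set of at least $n-d+\varepsilon n$ positions is $\varepsilon$-robust, so the codes in Theorem~\ref{thm:main} are in particular list decoded from $d-\varepsilon n$ errors, where $d$ is the true minimum distance. For RS codes this is the result of \cite{BCPZZ,Jer}, and there are no smaller robust sets. For $\nu>1$, robust sets can be much smaller.

Neither the slack nor a restriction on the characteristic can be omitted, even for $\nu=1$. For an RS code of dimension $k$ and a uniform word $w$, the expected number of codewords with exactly $k$ agreements is $\binom nk(1-1/q)^{n-k}\geq\binom nk/4$, although each of them is determined by its agreement set. In fixed characteristic, there are RS codes with superpolynomial lists at a constant gap from capacity \cite{Zhu,AGG}.

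\subsection{Probabilistic Unique Decoder}

The \emph{unique decoder} runs Algorithm~\ref{alg} and returns a codeword of the list that is closest to $w$.

\begin{theorem}[Probabilistic Decoding]\label{thm:uni}
In the setting of Theorem~\ref{thm:main}, let the set $A$ of error-free positions be $\varepsilon$-robust, and let the error values on the other positions be independent and uniform in $\F_q\setminus\{0\}$. The unique decoder returns the transmitted codeword with probability at least $1-4^nq^{1-\varepsilon n}$.
\end{theorem}

\begin{IEEEproof}
The transmitted codeword $c$ is in the list. Suppose that $c+z$ is at least as close to $w$ for a nonzero codeword $z$, and let $A_1$ be the support of $z$ in $A$. Then $z$ coincides with the error on a set $E_1\subseteq[n]\setminus A$ with $|E_1|=|A_1|$.

Fix $A_1$ and $E_1$. The codewords that vanish on $A\setminus A_1$ restrict injectively to a code on $A_1$ of distance at least $\varepsilon n$. By the Singleton bound, at most $q^{|A_1|-\varepsilon n+1}$ of them are nonzero. Each coincides with the error on $E_1$ with probability at most $(q-1)^{-|A_1|}\leq2^nq^{-|A_1|}$. A union bound over these codewords and over the at most $2^n$ pairs $(A_1,E_1)$ completes the proof.
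\end{IEEEproof}

\section{Decoders for Tamo--Barg and Maximally Recoverable LRCs}

\subsection{List Decoding Tamo--Barg LRCs}

\begin{definition}[Tamo--Barg LRCs \cite{TB}]
Let $H_1,\dots,H_\mu\subseteq\F$ be disjoint sets of size $n_l$, and let $g\in\F[x]$ have degree $n_l$ and be constant on each of them. The code consists of the evaluations on $H_1\cup\dots\cup H_\mu$ of the polynomials
\[
\sum_{i=0}^{r-1}\sum_{t=0}^{s-1}u_{i,t}\,x^ig(x)^t,\qquad u_{i,t}\in\F .
\]
\end{definition}

We identify positions with evaluation points. The code has dimension $k=sr$, $(r,\rho)$ locality, and distance $d=(\mu-s)n_l+\rho$ \cite{TB}. In particular, any $s$ repair sets determine the codeword.

\begin{corollary}\label{cor:tb}
Fix $\nu\geq1$ and $0<\varepsilon\leq1$. Every Tamo--Barg code with $\min\{n_l,\mu\}\leq\nu$ is a module code of order $\nu$. If $p\geq\varepsilon n$, which always holds over a prime field, a list containing all codewords with an $\varepsilon$-robust agreement set is computed in deterministic time $q^{O(1)}$.
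\end{corollary}

\begin{IEEEproof}
If $n_l\leq\nu$, let $I_j=H_j$ and let $\beta_j$ be the value of $g$ on $H_j$. These values are distinct, since $g-\beta_j$ has at most $n_l$ roots. Take the $r\leq\nu$ message polynomials $f_i(y)=\sum_tu_{i,t}y^t$ and the vectors $\lambda_\alpha=(\alpha^i)_{i<r}$.

If $\mu\leq\nu$, let the $\beta_j$ be the $n$ evaluation points, with $I_j=\{\beta_j\}$. Take the $s\leq\nu$ message polynomials $f_t(y)=\sum_iu_{i,t}y^i$ and the vectors $\lambda_\alpha=(g(\alpha)^t)_{t<s}$. In both cases Theorem~\ref{thm:main} applies.
\end{IEEEproof}

The case of bounded $\mu$ is the asymptotic setting of \cite{HW}. The case in which $n_l$ and $\mu$ are both unbounded remains open.

\subsection{List Decoding Maximally Recoverable LRCs}

Tamo--Barg codes need not be maximally recoverable, but the following codes are. Let $p>\max\{\mu,n_l\}$ be prime, let $q=p^r$, and let $\zeta$ generate $\F_q^*$. Let $\eta_1,\dots,\eta_{n_l}\in\F_q$ be such that any $r$ of them are linearly independent over $\F_p$; the columns of a Vandermonde matrix over $\F_p$ provide them. Encode $u\in\F_q^k$ by
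\begin{equation}\label{eq:mr}
c_{j,t}=\sum_{i=0}^{k-1}u_i\,\eta_t^{p^i}\,\zeta^{(j-1)(p^i-1)/(p-1)},\qquad j\in[\mu],\ t\in[n_l].
\end{equation}
Mart\'inez-Pe\~nas and Kschischang \cite{MPK} proved that this code has dimension $k$, has $(r,\rho)$ locality with one repair set for each $j$, and is maximally recoverable. For fixed $n_l$ one can take $q=O(n^r)$.

\begin{corollary}\label{cor:mr}
Fix $n_l$ and $\varepsilon>0$. For the code \eqref{eq:mr} and any word $w$, all codewords whose agreement set $A$ satisfies $\rk(A)\geq k+\varepsilon n$ can be listed in deterministic time $q^{O(1)}$.
\end{corollary}

\begin{IEEEproof}
The elements $\beta_j=\zeta^{(j-1)(p^r-1)/(p-1)}$ lie in $\F_p$ and are distinct. Increasing $i$ by $r$ multiplies the factor of $u_i$ in \eqref{eq:mr} by $\beta_j^{p^i}=\beta_j$. With $f_i(y)=\sum_{z<s}u_{i+rz}y^z$ we obtain
\[
c_{j,t}=\sum_{i=0}^{r-1}\eta_t^{p^i}\,\zeta^{(j-1)(p^i-1)/(p-1)}f_i(\beta_j).
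\]
So the code is a module code of order $n_l$, and $p>n/n_l$. Deleting a position lowers $\rk$ by at most $1$. By maximal recoverability, every $A$ with $\rk(A)\geq k+\varepsilon n$ is thus $\varepsilon$-robust. Apply Theorem~\ref{thm:main} with $\min\{\varepsilon,1/n_l\}$ in place of $\varepsilon$.
\end{IEEEproof}

This is optimal for each individual pattern, up to the slack. If $\rk(A)\leq k-\varepsilon n$, then by \eqref{eq:rk} every code of size $q^k$ with the same locality has at least $q^{\varepsilon n}$ codewords that coincide on $A$.

\subsection{Probabilistic Unique Decoding of Tamo--Barg Codes}

Let each position be in error independently with probability $\pi$, and let $A$ be the set of error-free positions. If the error values are independent and uniform in $\F_q\setminus\{0\}$, this is the $q$-ary symmetric channel. Put
\begin{equation}\label{eq:kappa}
\kappa=\frac{\E\rk(A)}{n}=\frac{1}{n_l}\,\E\min\{\mathrm{Bin}(n_l,1-\pi),\,r\}\leq\min\Big\{1-\pi,\ \frac r{n_l}\Big\}.
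\end{equation}
For $\rho=2$ we have $\kappa=1-\pi-(1-\pi)^{r+1}/(r+1)$, which Mazumdar \cite{Maz} identified as the capacity of LRCs on the binary erasure channel. We show that $A$ is robust with high probability at all rates below $\kappa$. The subspace theorem is used a second time here, to make a union bound possible.

\begin{lemma}\label{lem:rand}
Fix $\nu\geq1$ and $0<\varepsilon\leq1$, and put $\varepsilon'=\varepsilon^3/(4\nu)$. Let $n$ be sufficiently large. For a Tamo--Barg code with $\min\{n_l,\mu\}\leq\nu$, $p\geq\varepsilon n$ and $k/n\leq\kappa-\varepsilon$, the set $A$ is $\varepsilon'$-robust with probability at least $1-q^{O(1)}\exp(-8\varepsilon'^2n)$.
\end{lemma}

\begin{IEEEproof}
Write the code as a module code as in Corollary~\ref{cor:tb}. Consider the system of type $(\nu,1,2^\nu)$ that has at $\beta_j$, for each $I\subseteq I_j$, the condition that $\langle\lambda_i,f(\beta_j)\rangle=0$ for all $i\in I$. Use the shift $(1-k_1,\dots,1-k_\nu)$, for which the vectors of degree at most $0$ are the messages. Let $\cS$ be given by Theorem~\ref{thm:sub} with $\gamma=\varepsilon'/\nu^2$. This set does not depend on $A$. For $S\in\cS$, let $\cD(S)$ be the subcode whose messages lie in $S$, and put
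\[
X_S(A)=\sum_{j=1}^m\dim\cD(S)_{A\cap I_j}.
\]
Adding or removing one position changes $X_S$ by at most $1$.

\emph{Sets that are not robust.} Suppose that a nonzero codeword vanishes on $A'\subseteq A$ with $|A\setminus A'|<\varepsilon'n$. Let $\Lambda$ be the lattice for the choices $I=A'\cap I_j$. Lemma~\ref{lem:first} gives an $S\in\cS$ with $\cD(S)\neq0$ and $\xi(\Lambda\cap S)\leq\varepsilon'n$. Let $\Gamma=S\cap\F[y]^\nu$. The encoding formula defines a linear map $\Gamma\to\F^{A'}$ with kernel $\Lambda\cap S$. Multiplying messages in $S$ by $\prod_{j'\neq j}(y-\beta_{j'})$ shows that its image contains $\bigoplus_j\cD(S)_{A'\cap I_j}$. By \eqref{eq:dim} and Lemma~\ref{lem:lat},
\begin{equation}\label{eq:bad}
\dim\cD(S)\geq-\xi(\Gamma)=\dim_\F\Gamma/(\Lambda\cap S)-\xi(\Lambda\cap S)\geq X_S(A')-\varepsilon'n\geq X_S(A)-2\varepsilon'n .
\end{equation}

\emph{The mean of $X_S$.} Fix $S$ with $\cD=\cD(S)\neq0$. Any $r$ positions of a repair set $H_j$ determine the local codeword, so they contain $\dim\cD_{H_j}$ positions that are independent on $\cD$. For $z\leq r$, a uniform $z$-subset of $H_j$ can be drawn as a uniform subset of a uniform $r$-subset. The restriction of $\cD$ to it therefore has expected dimension at least $(z/r)\dim\cD_{H_j}$. Conditioning on $|A\cap H_j|$ gives
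\[
\E\dim\cD_{A\cap H_j}\geq\frac{\kappa n_l}{r}\dim\cD_{H_j}.
\]
Any $s$ repair sets determine the codeword, and averaging over their choice gives $\sum_j\dim\cD_{H_j}\geq(\mu/s)\dim\cD$. Each repair set is a union of some of the sets $I_1,\dots,I_m$. Hence
\[
\E X_S\geq\sum_{j=1}^\mu\E\dim\cD_{A\cap H_j}\geq\frac{\kappa n}{k}\dim\cD,
\]
and so $\dim\cD\leq(1-\varepsilon)\E X_S$.

By \eqref{eq:kappa} and the bound on the rate, $1-\pi\geq\varepsilon$ and $s/\mu\leq1-\varepsilon$, so $d\geq\varepsilon n$. A nonzero codeword of $\cD$ is nonzero on at least $d/\nu$ of the sets $I_j$, and each of these contributes to $X_S$ with probability at least $1-\pi$. Thus $\E X_S\geq\varepsilon^2n/\nu$, and
\[
\E X_S-\dim\cD\geq\varepsilon\,\E X_S\geq4\varepsilon'n .
\]

\emph{Union bound.} It follows that \eqref{eq:bad} requires $X_S\leq\E X_S-2\varepsilon'n$. By McDiarmid's bounded differences inequality, this has probability at most $\exp(-8\varepsilon'^2n)$ for each $S$. Since $|\cS|=q^{O(1)}$, the lemma follows.
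\end{IEEEproof}

\begin{theorem}[Capacity]\label{thm:cap}
Fix $\nu\geq1$, $0<\varepsilon\leq1$ and $C\geq1$. Let $\min\{n_l,\mu\}\leq\nu$, $p\geq\varepsilon n$ and $q\leq n^C$, and let $n$ be sufficiently large.
\begin{enumerate}
\item Every Tamo--Barg code of rate at most $\kappa-\varepsilon$ has a deterministic polynomial-time list decoder which, with probability $1-\exp(-\Omega(n))$ over the error positions, finds the transmitted codeword for all error values.
\item On the $q$-ary symmetric channel, the corresponding unique decoder succeeds with probability $1-\exp(-\Omega(n))$.
\item For every code of size $q^k$ with $(r,\rho)$ locality and $k/n\geq\kappa+\varepsilon$, linear or not, every decoder recovers a uniformly chosen codeword on this channel with probability at most $\exp(-\Omega(n))$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Run Algorithm~\ref{alg} with the constant $\varepsilon'$ of Lemma~\ref{lem:rand}. The first two parts follow from that lemma and Theorems~\ref{thm:main} and~\ref{thm:uni}, because $\varepsilon n\leq q\leq n^C$.

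For the third part, condition on $A$. By \eqref{eq:rk}, at most $q^{\rk(A)+n-|A|}$ words can be received. Given any codeword, each of them has probability at most $(q-1)^{-(n-|A|)}$. The decoder assigns one codeword to each word, so it succeeds with probability at most $2^nq^{\rk(A)-k}$. By the bounded differences inequality, $\rk(A)\leq(\kappa+\varepsilon/2)n$ except with probability $\exp(-\varepsilon^2n/2)$. The success probability is therefore at most $\exp(-\varepsilon^2n/2)+2^nq^{-\varepsilon n/2}$.
\end{IEEEproof}

Now let $\mu$ and $s<\mu$ be fixed, and let $n_l\to\infty$ with $r/n_l$ fixed. Then $\kappa\to\min\{1-\pi,r/n_l\}$, and the rate $R=k/n$ is less than $r/n_l$. Over the fields of Theorem~\ref{thm:cap}, every error probability $\pi<1-R$ is thus tolerated. This is also the limit for codes without locality.

\begin{example}
The code in Example 1 of \cite{HW} has $n=63$, $k=16$, $r=8$ and $n_l=21$. Multiply these four numbers by a growing factor, and take Tamo--Barg codes over prime fields of polynomial size. The radius $\tau_g$ of \cite{HW} approaches $0.334n$. The decoder of \cite{BCPZZ} reaches the fraction $0.540$ on the RS supercode and $0.619$ on the local codes. Theorem~\ref{thm:cap} covers every error probability below $47/63\approx0.746$. Table~\ref{tab} gives further parameters.
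\end{example}

\begin{table}[h]
\caption{Limits as $n_l\to\infty$. The columns $\tau_g/n$, $d/n$ and $\rho/n_l$ concern worst-case errors in the whole code or in one repair set. The last column is the threshold of Theorem~\ref{thm:cap} for errors in random positions.}\label{tab}
\centering
\begin{tabular}{cccccccc}
$\mu$ & $s$ & $r/n_l$ & $R$ & $\tau_g/n$ & $d/n$ & $\rho/n_l$ & $1-R$\\ \hline
3 & 2 & 8/21 & 0.254 & 0.334 & 0.540 & 0.619 & 0.746\\
10 & 6 & 1/2 & 0.300 & 0.264 & 0.450 & 0.500 & 0.700\\
10 & 8 & 3/4 & 0.600 & 0.121 & 0.225 & 0.250 & 0.400\\
20 & 19 & 9/10 & 0.855 & 0.028 & 0.055 & 0.100 & 0.145
\end{tabular}
\end{table}

\end{document}
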